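# Learning Halfspaces with Exactly Optimal Error under Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider origin-centered halfspaces over the Gaussian distribution on $\mathbb R^d$, in Valiant's malicious noise model with rate $\eta$. No learner can guarantee error below $\frac{\eta}{2(1-\eta)}$. For every $\eta$ below an absolute constant, we give an algorithm that runs in time $\mathrm{poly}(d,1/\epsilon)$ and outputs a halfspace of error $\frac{\eta}{2(1-\eta)}+\epsilon$. If the target is $k$-sparse, it needs only $\mathrm{poly}(k,\log d,1/\epsilon)$ examples. Earlier polynomial-time algorithms lose a large constant factor, and the best known guarantee in time $d^{\tilde O(1/\epsilon^2)}$ is $\eta+\epsilon$, almost twice the optimum. The algorithm combines the sparse multidimensional filter of Diakonikolas, Kane, Karmalkar, Pensia and Pittas with a reweighting step that loses no constant factor.

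## 1 Introduction

A learner whose training set can be poisoned will make some mistakes, and the basic question is how many. Valiant [Val85] formalized this in a model that is the supervised counterpart of Huber contamination [Hub64]. Its most studied instance is the following.

**Definition 1.1 (Halfspaces with Malicious Noise).** Let $\eta\in[0,1/2)$ and let $w^*\in\mathbb R^d$ be an unknown unit vector. Each of $n$ examples is independently declared *clean* with probability $1-\eta$. A clean example is $(x,\mathrm{sign}(w^*\cdot x))$ with $x\sim\mathcal N(0,I)$. The other examples are chosen by an unbounded adversary, who may inspect all the clean ones. The *error* of a hypothesis $f$ is $\Pr_{x\sim\mathcal N(0,I)}[f(x)\ne \mathrm{sign}(w^*\cdot x)]$.

An argument of Kearns and Li [KL93] shows that error $\frac{\eta}{2(1-\eta)}$ is unavoidable. Blanc [Bla26] recently proved that randomized hypotheses attain this error for every VC class. His learner relies on empirical risk minimization, which is NP-hard for halfspaces.

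Efficient algorithms have stayed away from this limit. A sequence of works [KKMS08, KLS09, ABL17] brought the error in polynomial time down to $C\eta+\epsilon$, for a large unspecified constant $C$. Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] obtain $\eta+\epsilon$, even against a stronger adversary, in time $d^{\tilde O(1/\epsilon^2)}$. One might expect such a running time to be the price of a sharp constant. In the agnostic model, statistical query algorithms do need complexity $d^{\Omega(1/\epsilon^2)}$ to come within $\epsilon$ of the optimum [DKPZ21].

**Question 1.2.** *Can error $\frac{\eta}{2(1-\eta)}+\epsilon$ be reached in time $\mathrm{poly}(d,1/\epsilon)$?*

When $w^*$ has at most $k$ nonzero coordinates, one also wants the sample size to be polynomial in $k$ and $\log d$. Such learners are called *attribute-efficient*. The known guarantee is again $C\eta+\epsilon$ [SZ21].

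**Question 1.3.** *Can a polynomial-time learner with optimal error also be attribute-efficient?*

For all sufficiently small noise rates, both answers are yes.

### 1.1 Our Results

Throughout, $\eta_0>0$ is a small absolute constant.

**Theorem 1.4 (Optimal Error in Polynomial Time).** *There is an algorithm with the following guarantee. It is given $\eta\le\eta_0$, parameters $\epsilon,\delta\in(0,1)$ and $k\le d$, and $n\ge \mathrm{poly}(k,\log(d/\delta),1/\epsilon)$ examples with malicious noise of rate at most $\eta$ for a $k$-sparse target. It runs in time $\mathrm{poly}(n,d)$. With probability at least $1-\delta$, it outputs a unit vector $\hat w$ such that $\mathrm{sign}(\hat w\cdot x)$ has error at most*
$$\frac{\eta}{2(1-\eta)}+\epsilon .$$

The case $k=d$ answers Question 1.2. The exponent of the running time is an absolute constant, and $\epsilon$ may be arbitrarily small compared with $\eta$. The output is a single halfspace, so the hypothesis is not randomized. Section 4 gives the matching lower bound and extends the theorem to all rotation-invariant marginals, including the uniform distribution on the sphere.

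### 1.2 Our Techniques

For this overview, rescale the data so that the clean part has mass $1$ and the outliers have mass $\beta\approx\eta/(1-\eta)$. The goal is to find $w^*$ up to angle $r=\pi\beta/2$.

For a unit vector $v$, the clean correlation between the label $y$ and $\mathrm{sign}(v\cdot x)$ is $\frac2\pi\arcsin(v\cdot w^*)$. Outliers move it by at most $\beta$, so it determines one angular coordinate of $w^*$ up to exactly $r$. This solves the problem in the plane. In high dimensions there are too many such constraints to enforce, and comparing them directly only places a feasible point within angle about $2r$ of the target.

We follow the plan that Diakonikolas, Kane, Karmalkar, Pensia and Pittas [DKK+24] introduced for sparse mean estimation. Their algorithm greedily collects abnormal quadratic statistics on disjoint sets of coordinates. If it finds many, their average is nearly constant on clean data and can be used to remove outliers. If it finds few, all the anomalies touch a small set $H$ of coordinates, and a dense estimator can be run on $H$. For sparse PCA, they also start from a rough direction and estimate a correction orthogonal to it. Their analysis gives up constant factors, and we need three additions to avoid this.

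The first is a dense estimator with the right leading constant. The adversary only adds points, so subtracting Gaussian moments from observed moments reveals the unlabeled moments of the outliers. Let $z$ be the part of $x_H$ orthogonal to a rough estimate of $w^*$. We fit a proxy $b(z)=\sqrt{\kappa^2+z^\top Az}$ for the density of the outliers, and estimate the correction from the average of $yz/b(z)$. By Cauchy–Schwarz, the error lies in an ellipsoid whose longest semi-axis is at most about $r$. The other semi-axes are at most about $0.9r$.

The second addition removes the remaining relative error, which comes from $\kappa$ and from the curvature of the sphere. Only the long axis matters. We search for a direction $v$ near it such that, on the outliers, $\mathrm{sign}(v\cdot z)$ is essentially uncorrelated with the other coordinates of the estimator. An adversary who then causes error $ar$ along $v$ can cause only about $0.9r\sqrt{1-a^2}$ across it. If the search drifts away from the long axis, it exposes a way to shorten that axis below $r$.

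The third addition concerns the coordinates outside $H$. The errors inside and outside $H$ cannot simply be added, so we charge both to one second-moment bound. For this, the greedy search must also test products of a new coordinate with the nonlinear features of the dense estimator. These statistics are neither quadratic nor disjointly supported. However, each contains a coordinate not used before, which makes almost all pairs of them orthogonal on clean data.

### 1.3 Related Work

**Halfspaces with Malicious Noise.** Over the sphere, [KKMS08] obtained error roughly $d^{1/4}\eta$, and [KLS09] obtained roughly $\sqrt{\eta\log d}$. Awasthi, Balcan and Long [ABL17] reached $O(\eta)$ by localization, for all isotropic log-concave marginals. Shen and Zhang [SZ21] made this attribute-efficient. For Gaussian marginals, [DKS18] obtained $O(\eta)$ for halfspaces with thresholds, and under *nasty* noise, where the adversary may also delete clean examples.

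**Exact Error Rates.** Over arbitrary marginals, deterministic hypotheses cannot beat $\eta/(1-\eta)$ [KL93]. That bound uses a marginal with atoms, so it does not conflict with Theorem 1.4. Randomized hypotheses do better [CDF+99, Bla26]. Under nasty noise and a fixed marginal the optimum is $\eta$ [Bla26], and [KSTV26] attain it by polynomial approximation. These two papers are the closest to ours in aim. Blanc, Huang, Malkin and Servedio [BHMS26] separate the two noise models computationally, using a cryptographic concept class.

**Huber Contamination.** Filtering along many directions at once originates in [DKK+18], and its sparse form is due to [DKK+24]. Both achieve optimal error up to constants. Our weight $1/b(z)$ resembles the normalizations of Tyler [Tyl87] and Forster [For02], and the weights used for minimax-bias regression in [MYZ89]. Our search for $v$ is a curved version of the $\ell_1$-PCA iteration [Kwa08].

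## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. A vector or matrix is $O(t)$ if its norm is. We set $\mathrm{sign}(0)=1$ and $\chi_v(x)=\mathrm{sign}(v\cdot x)$. The restriction of $x$ to the coordinates in $H$ is $x_H$. We write $P(\phi)$ for the expectation of $\phi(x,y)$ on a clean example. With $c=\sqrt{2/\pi}$, every unit vector $v$ satisfies
$$P(yx)=c\,w^*,\qquad P(y\chi_v)=\tfrac2\pi\arcsin(v\cdot w^*).\tag{1}$$

Fix $\lambda=10^{-4}$ and $\kappa=\lambda^2/500$. Constants in $O(\cdot)$ may depend on these two numbers, and $\eta_0$ is chosen last. We may assume $\epsilon\le\eta_0$. We may also assume $d\ge3$, by appending Gaussian coordinates and dropping them from the output. Define
$$\beta=\frac{\eta}{1-\eta}+\epsilon,\qquad r=\frac{\pi\beta}2,\qquad \xi=\frac{\epsilon^3}{k},\qquad \tau=\beta\xi,$$
$$L=\sqrt{2\ln(2d/\tau^3)},\qquad R=\lceil kL^4/\tau^8\rceil,\qquad h=2R+3 .$$
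Note that $\epsilon\le\beta$. The cube $Q=[-L,L]^d$ has Gaussian measure at least $1-\tau^3$.

By Hoeffding's inequality, with probability $1-\delta/3$ there are at least $m=\lceil n/(1+\beta)\rceil$ clean examples. The first $m$ of them are the *inliers*. All other examples, at most $\beta m$ in number, are *outliers*.

We describe the algorithm as if Gaussian integrals and inverse functions were computed exactly. Appendix A.3 shows that inverse-polynomial precision suffices.

### 2.1 Deterministic Conditions on Inliers

Let $b_A(x)=\sqrt{\kappa^2+x^\top Ax}$. A *basic function* is one of
$$1,\qquad y,\qquad e\cdot x,\qquad \chi_e(x),\qquad (e\cdot x)/b_A(x).$$
Here $\|e\|\le1$, $A\succeq0$, $\mathrm{tr}A\le3$, and $e$ and $A$ are supported on a common set of at most $h$ coordinates. Under $P$, every fixed moment of a basic function is $O(1)$.

**Definition 2.1 (Goodness).** The inliers are *good* if, for every product $\phi$ of four basic functions, the average of $\mathbf 1_Q\phi$ over the inliers is within $1/R$ of $P(\mathbf 1_Q\phi)$.

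Lemma A.1 shows that this holds with probability $1-\delta/3$. We assume it from now on.

A subset $S$ of the examples in $Q$ is *admissible* if it omits at most $\tau^3m$ of the inliers in $Q$. Given $S$, define
$$\mu(\phi)=\frac1m\sum_{(x,y)\in S}\phi(x,y),\qquad B(\phi)=\frac1{\beta m}\sum_{\text{outliers }(x,y)\in S}\phi(x,y).$$
Thus $B$ is a nonnegative measure with $B(1)\le1$.

**Lemma 2.2.** *If $S$ is admissible, every product $\phi$ of two basic functions satisfies $|\mu(\phi)-P(\phi)-\beta B(\phi)|\le\tau$.*

*Proof.* The inliers in $S$ contribute $\mu(\phi)-\beta B(\phi)$ to $\mu(\phi)$. By Cauchy–Schwarz and goodness for $\phi^2$, restoring the omitted inliers in $Q$ changes this by $O(\tau^{3/2})$. The result is within $1/R$ of $P(\mathbf 1_Q\phi)$. By Cauchy–Schwarz again, that is within $O(\tau^{3/2})$ of $P(\phi)$. ∎

If $\phi$ does not involve $y$, the learner can compute $\hat B(\phi)=(\mu(\phi)-P(\phi))/\beta$, and $|\hat B(\phi)-B(\phi)|\le\xi$. We apply Lemma 2.2 to vectors and matrices by testing against unit vectors.

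We use one known estimator, to get a warm start.

**Fact 2.3 ([SCV18]).** *Let $X'\subseteq X$ be finite multisets of vectors with $|X'|\ge(1-\alpha)|X|$ and $\alpha\le1/4$. Suppose the covariance of $X'$ is at most $2I$. Given $X$ and $\alpha$, one can find in polynomial time a vector within $O(\sqrt\alpha)$ of the mean of $X'$.*

### 2.2 Scores and Witnesses

For the rest of Section 2, $S$ is admissible and $3\le|H|\le h$. Let $J=\mathrm{supp}(w^*)\setminus H$ and $q=w^*_J$.

A *warm start* is a unit vector $w_0$ supported on $H$ with $\|w_0-w^*\|=O(\sqrt\beta)$. Given one, let $Z=\mathbb R^H\cap w_0^\perp$ and let $z$ be the projection of $x$ onto $Z$. For $u\in Z$, put
$$\mathrm{dir}(u)=\frac{w_0+u}{\|w_0+u\|}.$$
This map is $1$-Lipschitz, because it projects $w_0+u$ onto the unit ball.

Write $w^*=\alpha w_0+p+q$ with $p\in Z$, so that $\alpha=1-O(\beta)$. Set
$$\tilde\alpha=\sqrt{\alpha^2+\|q\|^2},\qquad u^*=p/\tilde\alpha,\qquad \tilde w=\mathrm{dir}(u^*)=\tilde\alpha w_0+p .$$
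Then $\|u^*\|=O(\sqrt\beta)$. On clean data $\mathbb E[y\mid z]=\ell(u^*\cdot z)$, where $\ell(t)=c\int_0^te^{-a^2/2}\,da$. Since $\tilde\alpha-\alpha=\|q\|^2/(\tilde\alpha+\alpha)$, every unit vector $\hat w$ supported on $H$ satisfies
$$w^*\cdot\hat w\ \ge\ \tilde w\cdot\hat w-\left(\tfrac12+O(\beta)\right)\|q\|^2.\tag{2}$$

**Definition 2.4 (Score).** A *score* is a map $\psi:Z\to Z$ with $P(\psi z^\top)=cI$ and $\|B(\psi\psi^\top)\|\le2$. We also require that, for each unit $e$, the function $e\cdot\psi$ is a combination of $O(1)$ basic functions with $O(1)$ coefficients. We define
$$T_\psi(u)=\tfrac\pi2P\big(\psi\,\ell(u\cdot z)\big),\qquad s_\psi=\tfrac\pi2\mu(y\psi).$$

Lemma 2.2 gives the estimating equation
$$s_\psi=T_\psi(u^*)+r\,B(y\psi)+O(\tau).\tag{3}$$

**Lemma 2.5.** *The map $T_\psi$ has a local inverse $U_\psi$ on a ball of constant radius around $0$. On arguments of norm $O(\sqrt\beta)$, which include $s_\psi$, it satisfies $DU_\psi=I+O(\beta)$ and $\|D^2U_\psi\|=O(1)$.*

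*Proof.* We have $T_\psi(0)=0$ and
$$DT_\psi(u)-I=c^{-1}P\big(\psi z^\top(e^{-(u\cdot z)^2/2}-1)\big).$$
Testing against unit vectors and using Hölder's inequality bounds this by $O(\|u\|^2)$. In the same way, $|\ell''|\le1$ gives $\|D^2T_\psi\|=O(1)$. So for small $s$, the map $u\mapsto u+s-T_\psi(u)$ is a $\frac12$-contraction of a ball of constant radius. Its fixed point $U_\psi(s)$ has norm at most $2\|s\|$. The derivative bounds follow from the inverse function theorem, and $\|s_\psi\|=O(\sqrt\beta)$ follows from (3). ∎

**Definition 2.6 (Witness).** A *witness* is a function $g$ with $\mu(g)>\tau$ that has, up to sign, one of the following forms. In each, $i\notin H$ is called its *fresh coordinate*.

- Type I: $\ yx_i$, or $x_i^2-1$, or $x_ix_j$ with $j\notin H$ and $j\ne i$.
- Type II, relative to a score $\psi$ and a unit $v\in Z$: $\ \chi_vx_i$, or $(e\cdot\psi)x_i$ for a unit $e\in Z$.

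Witnesses can be found in polynomial time, since the best $e$ is the direction of $\mu(\psi x_i)$.

**Lemma 2.7.** *If there is no type I witness, then*
$$\|B(x_Jx_J^\top)\|\le1+O(\epsilon),\qquad -q=r\,B(y\,cx_J)+O(r\epsilon).$$
*In particular $\|q\|=O(\beta)$. This part needs no warm start. If there is also no type II witness, then $B(\chi_vx_J)$ and $B(\psi x_J^\top)$ are $O(\epsilon)$.*

*Proof.* Apart from $yx_i$, every form in Definition 2.6 has mean zero under $P$. By Lemma 2.2, its integral under $B$ is $O(\xi)$. The moment bounds follow because $|J|\xi\le\epsilon$. For $yx_i$, identity (1) gives $cw_i^*+\beta B(yx_i)=O(\tau)$. Now use $\beta/c=rc$ and $\sqrt k\,\tau\le\beta\epsilon$. ∎

### 2.3 Certificate Lemma

The next lemma gives two conditions, each of which certifies optimal error.

**Lemma 2.8 (Certificate Lemma).** *Let $\psi$ be a score and $v\in Z$ a unit vector, and suppose there is no witness. Let $\Pi$ be the projection onto $Z\cap v^\perp$.*

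*(i) Let $\psi'=\psi+t(\chi_v-v\cdot\psi)v_0$, where $|t|\le1$ and $v_0\in Z$ is a unit vector. If $\|B(\psi'\psi'^\top)\|\le1-5\kappa$, then $\psi'$ is a score, and $\hat w=\mathrm{dir}(U_{\psi'}(s_{\psi'}))$ is within angle $r$ of $w^*$.*

*(ii) Suppose $\|\Pi B(\psi\psi^\top)\Pi\|\le0.83$. Let $\bar\nu\in Z$ satisfy $\|\bar\nu-B(\chi_v\psi)\|\le2\epsilon$, and suppose the two points $u_\pm=U_\psi(s_\psi\pm r\bar\nu)$ differ by a multiple of $v$. Then*
$$\hat w=\cos\hat\theta\cdot\mathrm{dir}(\Pi u_-)+\sin\hat\theta\cdot v,\qquad\text{where }\hat\theta=\tfrac\pi2\mu(y\chi_v),\tag{4}$$
*is within angle $r+O(r\epsilon)$ of $w^*$.*

*Proof.* We repeatedly use that, for a scalar function $\sigma$ and a vector function $\Theta$,
$$\|B(\sigma\Theta)\|^2\le B(\sigma^2)\,\|B(\Theta\Theta^\top)\|.\tag{5}$$

*Part (i).* We have $P(\chi_vz)=cv=P((v\cdot\psi)z)$, so $\psi'$ is a score. Let $\hat u=U_{\psi'}(s_{\psi'})$ and $\Theta=(\psi',cx_J)$. By (3) and Lemmas 2.5 and 2.7,
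$$(\hat u-u^*,\,-q)=r\,B(y\Theta)+O(r\beta).$$
The diagonal blocks of $B(\Theta\Theta^\top)$ have norms at most $1-5\kappa$ and $2/\pi+O(\epsilon)$. The off-diagonal block is $O(\epsilon)$. Hence (2) and (5) give
$$1-w^*\cdot\hat w\le\left(\tfrac12+O(\beta)\right)\left(\|\hat u-u^*\|^2+\|q\|^2\right)\le\tfrac{r^2}2\big(1-5\kappa+O(\beta)\big)\le1-\cos r.$$

*Part (ii).* Write $s=s_\psi$ and $U=U_\psi$. Put $a=B(y\chi_v)\in[-1,1]$ and $\sigma=y-a\chi_v$. Then
$$B(\sigma^2)=(1+a^2)B(1)-2a^2\le1-a^2.$$

We first bound the error along $v$. Let $\theta=\arcsin(v\cdot w^*)=\arcsin(v\cdot\tilde w)$. By (1) and Lemma 2.2,
$$\hat\theta-\theta=ra+O(\tau).\tag{6}$$

Next we bound the error across $v$. Substituting $y=a\chi_v+\sigma$ in (3) gives
$$T_\psi(u^*)=s-ra\bar\nu-rB(\sigma\psi)+O(r\epsilon).$$
By (5), $B(\sigma\psi)=O(\sqrt{1-a^2})$. So Lemma 2.5 yields
$$u^*=U(s-ra\bar\nu)-rB(\sigma\psi)+O\big(r\beta\sqrt{1-a^2}+r\epsilon\big).$$
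The curve $t\mapsto U(s-rt\bar\nu)$ on $[-1,1]$ joins $u_+$ to $u_-$ and has second derivative $O(r^2)$. At $t=a$ it is therefore within $O(r^2(1-a^2))$ of its chord. The chord is parallel to $v$, so $\Pi$ maps all of it to $\Pi u_-$.

Let $\Theta=(\Pi\psi,cx_J)$. Lemma 2.7 gives $B(yx_J)=B(\sigma x_J)+O(\epsilon)$, and thus
$$\big(\Pi(u_--u^*),\,-q\big)=r\,B(\sigma\Theta)+O\big(r\beta\sqrt{1-a^2}+r\epsilon\big).$$
As in part (i), $\|B(\Theta\Theta^\top)\|\le0.83+O(\epsilon)$. By (5),
$$\|\Pi(u_--u^*)\|^2+\|q\|^2\le(0.83+O(\beta))\,r^2(1-a^2)+O(r^2\epsilon).\tag{7}$$

It remains to combine the two bounds. We have $\tilde w=\cos\theta\cdot\mathrm{dir}(\Pi u^*)+\sin\theta\cdot v$. Both $\mathrm{dir}(\Pi u^*)$ and $\mathrm{dir}(\Pi u_-)$ are orthogonal to $v$, so
$$\tilde w\cdot\hat w=\cos(\hat\theta-\theta)-\tfrac12\cos\theta\cos\hat\theta\,\|\mathrm{dir}(\Pi u_-)-\mathrm{dir}(\Pi u^*)\|^2.$$
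Together with (2), (6) and (7), this gives
$$w^*\cdot\hat w\ge\cos(ra)-0.42\,r^2(1-a^2)-O(r^2\epsilon).$$
Since $r$ is small, $\cos(ra)-\cos r=\int_{r|a|}^r\sin t\,dt\ge0.49\,r^2(1-a^2)$. Hence $w^*\cdot\hat w\ge\cos r-O(r^2\epsilon)$. The angle therefore exceeds $r$ by at most $O(r^2\epsilon)/\sin r=O(r\epsilon)$. ∎

### 2.4 Down-weighting Along Many Directions

We now construct a score that nearly satisfies both conditions.

**Lemma 2.9 (Weighting Guarantee).** *Given a warm start, one can find in polynomial time a matrix $A\succeq0$ on $Z$ with $\mathrm{tr}A\le3$ and the following property. Let $b=b_A$ and $M=P(zz^\top/b)$, and let $v_0$ be a unit eigenvector for the smallest eigenvalue of $M$. Then $0.6I\preceq M\preceq I/\kappa$, and $\psi=cM^{-1}z/b$ is a score with*
$$B(\psi\psi^\top)\preceq\Gamma:=(1+5\kappa)\,v_0v_0^\top+0.82\,(I-v_0v_0^\top).$$

*Proof.* Let $\mathcal A=\{A\succeq0:\mathrm{tr}A\le3\}$ and $N=B(zz^\top/b^2)$. The function
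$$\Phi(A)=2P(b_A)-B(\ln b_A^2)$$
has gradient $M-N$. By Lemma A.2, we can find an approximate stationary point, meaning that
$$\langle M-N,\,A-A'\rangle\le\kappa\quad\text{for all }A'\in\mathcal A.\tag{8}$$

Take $A'=0$. Since $z^\top Az/b=b-\kappa^2/b\ge b-\kappa$ and $z^\top Az/b^2\le1$, we get
$$P(b)\le1+2\kappa.$$
Diagonalizing $A$ and using concavity of the square root gives $P(b)\ge c\sqrt{\mathrm{tr}A}$. Hence $\mathrm{tr}A\le2$. We may therefore take $A'=A+ee^\top$ in (8) for any unit $e\in Z$, and this gives $N\preceq M+\kappa I$.

For a subspace $E\subseteq Z$, let $z_E$ be the projection of $z$ onto $E$. By Cauchy–Schwarz,
$$P(\|z_E\|^2/b)\ \ge\ \frac{P(\|z_E\|)^2}{1+2\kappa}.$$
The numerator is $2/\pi$ when $\dim E=1$ and $\pi/2$ when $\dim E=2$. So the smallest eigenvalue of $M$ is at least $\frac{2/\pi}{1+2\kappa}$, and the second smallest is at least $\frac{\pi/4}{1+2\kappa}$. The bound $M\preceq I/\kappa$ follows from $b\ge\kappa$.

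It follows that $N\preceq(1+2\kappa)M$, and so
$$B(\psi\psi^\top)=c^2M^{-1}NM^{-1}\preceq(1+2\kappa)\,c^2M^{-1}.$$
The right side has eigenvalue at most $(1+2\kappa)^2<1+5\kappa$ along $v_0$. Its other eigenvalues are at most $\frac8{\pi^2}(1+2\kappa)^2<0.82$. Finally, $P(\psi z^\top)=cI$, and each $e\cdot\psi$ is twice a basic function. ∎

## 3 Learning Sparse Halfspaces with Optimal Error

Section 3.1 states the algorithm, Section 3.2 reduces its analysis to four claims, and Section 3.3 proves them.

### 3.1 Algorithm Description and Pseudocode

The outer algorithm works in *phases*. Each phase enlarges $H$ by one witness at a time. It ends either by returning an answer or by filtering with $R$ witnesses.

> **Algorithm 1: Sparse Learner**
>
> 1. Let $S$ be the set of examples with $x\in Q$.
> 2. Begin a phase with $H=\{1,2,3\}$ and an empty list.
> 3. Look for a type I witness. If there is none, run Algorithm 2 to get $(\psi,v,\hat w)$ and look for a type II witness. If there is again none, **return** $\hat w$.
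> 4. Append the witness to the list, and add its one or two new coordinates to $H$. If the list has fewer than $R$ entries, go to Line 3.
> 5. Let $\bar g$ be the average of the list. Delete from $S$ all examples with $\bar g>\tau/4$. Go to Line 2.

The inner algorithm searches for one of the two certificates of Lemma 2.8.

> **Algorithm 2: Dense Estimator on $H$**
>
> 1. Apply Fact 2.3 to $\{yx_H:(x,y)\in S\}$ with $\alpha=2\beta$, and normalize the result to get $w_0$.
> 2. Compute $\psi$ and $v_0$ by Lemma 2.9. Define $\Delta(\nu)=\dfrac{U_\psi(s_\psi+r\nu)-U_\psi(s_\psi-r\nu)}{2r}$.
> 3. For $j=0,1,2,\dots$:
>    - (a) Set $v=v_j$ and $\nu_j=\hat B(\chi_v\psi)$.
>    - (b) If $\nu_j\cdot v_0\le v\cdot v_0-2\lambda$, set $\psi'=\psi+\frac{\lambda}{50}(\chi_v-v\cdot\psi)v_0$ and **return** $(\psi,v,\mathrm{dir}(U_{\psi'}(s_{\psi'})))$.
>    - (c) If $j\ge1$ and $\|\nu_j-\nu_{j-1}\|\le\epsilon$, **return** $(\psi,v,\hat w)$, where $\hat w$ is given by (4) with $\bar\nu=\nu_{j-1}$.
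>    - (d) Set $v_{j+1}=\Delta(\nu_j)/\|\Delta(\nu_j)\|$.

### 3.2 Proof Overview of Theorem 1.4

The first three claims concern a call to Algorithm 2 in which $S$ is admissible and there is no type I witness.

**Claim 3.1.** *The vector $w_0$ is a warm start, and every iterate satisfies $v_j\cdot v_0\ge0.99$.*

**Claim 3.2.** *Algorithm 2 returns after $O(1/\epsilon^2)$ iterations.*

**Claim 3.3.** *If it returns in Line 3(b), then $\|B(\psi'\psi'^\top)\|\le1-5\kappa$.*

The last claim concerns the filter.

**Claim 3.4.** *The set $S$ is admissible throughout Algorithm 1, and there are $O(L^4/\tau^2)$ phases.*

These claims imply the theorem. Each phase makes at most $R$ calls to Algorithm 2, so the running time is polynomial. When Algorithm 1 returns, there is no witness. If the last call ended in Line 3(b), Claim 3.3 lets us apply Lemma 2.8(i).

Otherwise the last call ended in Line 3(c). By Claim 3.1, every unit $e\perp v$ has $(e\cdot v_0)^2\le0.02$, so $e^\top\Gamma e\le0.83$. We also have $\|\bar\nu-B(\chi_v\psi)\|\le\epsilon+O(\xi)\le2\epsilon$. By Line 3(d) of the previous iteration, $u_+-u_-=2r\Delta(\bar\nu)$ is a multiple of $v$. So Lemma 2.8(ii) applies.

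In both cases the angle between $\hat w$ and $w^*$ is at most $r+O(r\epsilon)$. The error is this angle divided by $\pi$, which is at most
$$\frac\beta2+O(\beta\epsilon)=\frac{\eta}{2(1-\eta)}+\frac\epsilon2+O(\beta\epsilon)\le\frac{\eta}{2(1-\eta)}+\epsilon.$$

### 3.3 Proof of Theorem 1.4

It remains to prove the four claims. Write $\nu_j^*=B(\chi_{v_j}\psi)$, so that $\nu_j=\nu_j^*+O(\xi)$. By Cauchy–Schwarz, $(e\cdot\nu_j^*)^2\le e^\top\Gamma e$ for all $e$. Taking $e=\Gamma^{-1}\nu_j^*$ gives
$$\nu_j^{*\top}\Gamma^{-1}\nu_j^*\le1.\tag{9}$$
In particular, $\|\nu_j^*\|\le1.01$.

*Proof of Claim 3.1.* By Lemma 2.2, the inliers in $S$ number at least $(1-\tau)m$. So outliers form at most a $2\beta$ fraction of $S$. By the same lemma, the vectors $yx_H$ from these inliers have second moment at most $2I$ and mean $cw_H^*+O(\tau)$. Lemma 2.7 gives $\|w^*-w_H^*\|=O(\beta)$. Fact 2.3 now shows that $w_0$ is a warm start.

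The second statement holds for $j=0$. Suppose it holds for $j$ and that Line 3(b) does not return. Then $\nu_j^*\cdot v_0\ge0.99-3\lambda=0.9897$. By (9), the component of $\nu_j^*$ orthogonal to $v_0$ has squared norm at most
$$0.82\left(1-\frac{0.9897^2}{1+5\kappa}\right)\le0.017.$$
So the cosine of the angle between $\nu_j^*$ and $v_0$ is at least $0.991$. Lemma 2.5 gives $\Delta(\nu_j)=\nu_j^*+O(\beta)$. Hence $v_{j+1}$ is well defined and $v_{j+1}\cdot v_0\ge0.99$. ∎

*Proof of Claim 3.2.* We show that the iteration increases a bounded convex potential. Let
$$M_u=P\big(e^{-(u\cdot z)^2/2}\,zz^\top/b\big),$$
so that $0\prec M_u\preceq M$ and $DT_\psi(u)=M^{-1}M_u$. At the point $T_\psi(u)$ we then have
$$M\cdot DU_\psi=MM_u^{-1}M,$$
which is symmetric and at least $M$.

The Jacobian of $\nu\mapsto M\Delta(\nu)$ is an average of two such matrices. So on the ball $\|\nu\|\le2$, the map $M\Delta$ is the gradient of a function $\Psi$ with Hessian at least $I/2$. This gradient is $O(1)$, so the range of $\Psi$ has length $O(1)$.

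By the form of $\psi$,
$$\langle Mv_{j+1},\,\nu_{j+1}^*-\nu_j^*\rangle=c\,B\left((\chi_{v_{j+1}}-\chi_{v_j})\,\frac{v_{j+1}\cdot z}{b}\right)\ge0,$$
because the integrand is nonnegative at every point. Since $\nabla\Psi(\nu_j)$ is a positive multiple of $Mv_{j+1}$, strong convexity gives
$$\Psi(\nu_{j+1})-\Psi(\nu_j)\ge\tfrac14\|\nu_{j+1}-\nu_j\|^2-O(\xi).$$
Until Line 3(c) returns, each iteration therefore increases $\Psi$ by at least $\epsilon^2/8$. ∎

*Proof of Claim 3.3.* Let $t=\lambda/50$ and $\nu=B(\chi_v\psi)$. The test in Line 3(b) gives $\nu\cdot v_0\le v\cdot v_0-\lambda$. Since $v\cdot v_0\ge0$, we get $v_0\cdot(\nu-\Gamma v)\le-\lambda$. Also $\|\nu-\Gamma v\|\le2.1$.

Write a unit vector as $e=e_0v_0+e_\perp$ with $e_\perp\perp v_0$. Then $e\cdot\psi'=(e-te_0v)\cdot\psi+te_0\chi_v$. Using $B(\psi\psi^\top)\preceq\Gamma$ and $B(1)\le1$,
$$\begin{aligned}
B\big((e\cdot\psi')^2\big)&\le e^\top\Gamma e+2te_0\,e\cdot(\nu-\Gamma v)+t^2e_0^2\,(v^\top\Gamma v-2v\cdot\nu+1)\\
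&\le(1+5\kappa-2t\lambda+5t^2)\,e_0^2+4.2\,t|e_0|\|e_\perp\|+0.82\|e_\perp\|^2\\
&\le(1+5\kappa-2t\lambda+50t^2)\,e_0^2+0.92\|e_\perp\|^2 .
\end{aligned}$$
The last step uses $4.2\,t|e_0|\|e_\perp\|\le45t^2e_0^2+0.1\|e_\perp\|^2$. Finally, $2t\lambda-50t^2=\lambda^2/50=10\kappa$. ∎

*Proof of Claim 3.4.* Consider a phase that starts with an admissible $S$ and collects witnesses $g_1,\dots,g_R$. The measure $\mu$ is fixed during the phase, and $|H|\le h$ throughout.

We first show that Line 5 deletes noticeable mass. On $Q$, type I witnesses and the functions $\chi_vx_i$ are bounded by $L^2$. Lemmas 2.2 and 2.9 give $\mu((e\cdot\psi)^2)=O(1)$. Hence every witness has $\mu(g_j^2)=O(L^4)$, and so $\mu(\bar g^2)=O(L^4)$. Since $\mu(\bar g)>\tau$ and $\mu(1)\le2$,
$$\mu\big(\bar g\,\mathbf 1[\bar g>\tau/4]\big)\ge\tau/2.$$
By Cauchy–Schwarz, the deleted examples have $\mu$-mass $\Omega(\tau^2/L^4)$.

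Next we show that it deletes few inliers. Let $i_j$ be the fresh coordinate of $g_j$. These coordinates are distinct, so at most $k$ of them lie in $\mathrm{supp}(w^*)$.

Suppose $i_j\notin\mathrm{supp}(w^*)$ and $l<j$. Under $P$, the variable $x_{i_j}$ is independent of $y$ and the other coordinates. The function $g_l$ does not involve $x_{i_j}$, and $g_j$ has mean zero over $x_{i_j}$. Thus $P(g_lg_j)=0$. Every other pair has $P(g_lg_j)=O(1)$, and there are $O(kR)$ such pairs. It follows that
$$P(\bar g^2)=O(k/R).$$

Each $g_lg_j$ is a combination of $O(1)$ products of four basic functions, with $O(1)$ coefficients. By goodness, the inlier average of $\mathbf 1_Q\bar g^2$ is also $O(k/R)$. By Markov's inequality, the phase deletes $O(km/(R\tau^2))$ inliers.

We conclude by induction on the phases. As long as $S$ is admissible, the first bound allows only $O(L^4/\tau^2)$ phases. By the second, these phases together delete $O(kL^4m/(R\tau^4))=O(\tau^4m)$ inliers. This is less than $\tau^3m$, so $S$ remains admissible. ∎

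This completes the proof of Theorem 1.4.

## 4 Optimality and Other Spherical Marginals

### 4.1 The Matching Lower Bound

For completeness, we give the argument of [KL93] in our setting.

**Proposition 4.1.** *Let $d\ge2$ and $0<\eta<1/2$. For every learner and every sample size, there are a $2$-sparse target and an adversary for which the error is at least $\frac{\eta}{2(1-\eta)}$ with probability at least $1/2$. This holds even for randomized hypotheses.*

*Proof.* Take two unit vectors in the first two coordinates at angle $\pi\eta/(1-\eta)$. Their halfspaces disagree on a region of Gaussian measure $\eta/(1-\eta)$. For either target, the adversary draws $x$ from the Gaussian conditioned on this region and labels it by the other halfspace.

Inside the region, each label then appears with $1-\eta$ times the Gaussian density. Outside it, only the common label appears. So the two targets produce the same distribution of examples. The errors of any hypothesis against the two targets sum to at least $\eta/(1-\eta)$. ∎

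### 4.2 Rotation-Invariant Marginals

**Corollary 4.2.** *Theorem 1.4 holds for every rotation-invariant marginal with no atom at the origin. The learner need not know the marginal.*

*Proof.* Rescale each nonzero $x$ so that its length is an independent copy of $\|\mathcal N(0,I)\|$. Clean examples become Gaussian and keep their labels. The error of an origin-centered halfspace is the same under both marginals. ∎

## 5 Discussion

For origin-centered Gaussian halfspaces and small rates of malicious noise, polynomial-time learners can match the error of unrestricted ones. The result has four limitations. The constant $\eta_0$ is very small, and we do not treat rates approaching $1/2$. The degree of the polynomial sample bound is large, and we have not tried to reduce it. The learner needs an upper bound on the noise rate, and its error is optimal for that bound. Finally, the certificate uses the geometry of the sphere, so halfspaces with thresholds and general log-concave marginals remain open.

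## Appendix A: Omitted Preliminaries

### A.1 Sample Complexity of Goodness

**Lemma A.1.** *If $m\ge\mathrm{poly}(h,L,\log(d/\delta))$, the inliers are good with probability at least $1-\delta/3$.*

*Proof.* We use two standard results. First, a class of sets described by $O(1)$ polynomial inequalities of constant degree in $D$ real parameters has VC dimension $O(D)$ [GJ95]. Second, consider functions bounded by $V$ whose subgraphs have VC dimension $D$. With probability $1-\delta'$, their empirical means are uniformly $\alpha$-accurate once the sample size exceeds a constant times $(V/\alpha)^2(D\log(V/\alpha)+\log(1/\delta'))$ [Hau92].

Fix the supports of the four basic functions, in one of at most $(d+1)^{4h}$ ways. Their product $\phi$ has $O(h^2)$ real parameters. After separating signs and squaring, the condition $\phi(x,y)\ge t$ is a Boolean combination of $O(1)$ polynomial inequalities of constant degree. Also $|\mathbf 1_Q\phi|=O(h^2L^4)$. Apply the two results with $\alpha=1/R$, and take a union bound over the supports. ∎

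Since $\tau\ge\epsilon^4/k$, both $h$ and $L$ are at most $\mathrm{poly}(k,\log d,1/\epsilon)$. This gives the sample bound of Theorem 1.4.

### A.2 Finding a Stationary Point

**Lemma A.2.** *A matrix $A\in\mathcal A$ satisfying (8) can be found in polynomial time.*

*Proof.* We use the Frank–Wolfe method for nonconvex objectives (see [Lac16]), starting at $A=0$. The matrix $\hat N=\hat B(zz^\top/b^2)$ satisfies $\|\hat N-N\|\le\xi$. An eigenvector computation finds $A'\in\mathcal A$ maximizing $\langle M-\hat N,A-A'\rangle$. If the maximum is at most $\kappa/2$, then (8) holds and we stop.

Otherwise, the derivative of $\Phi$ in the direction $E=A'-A$ is at most $-\kappa/4$. The term $2P(b_A)$ is concave in $A$. So along the segment from $A$ to $A'$, the second derivative of $\Phi$ is at most
$$B\big((z^\top Ez)^2/b^4\big)\le K:=9h^2L^4/\kappa^4.$$
Here we used $\|E\|\le3$, and $\|z\|^2\le hL^2$ on $Q$. Replacing $A$ by $A+\frac{\kappa}{4K}E$ therefore decreases $\Phi$ by at least $\kappa^2/(32K)$. The range of $\Phi$ on $\mathcal A$ has length $O(\log(hL))$, so there are polynomially many steps. ∎

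### A.3 Finite Precision

Every Gaussian integral in the algorithm has entries of variance $O(1)$. With probability $1-\delta/3$, fresh Gaussian samples evaluate all of them to any chosen inverse-polynomial accuracy. The contraction in Lemma 2.5 then computes $U_\psi$ to accuracy $r\xi$. These approximations enter the proofs in three places.

First, the estimates $\hat B$ keep their error $O(\xi)$.

Second, $M$ is replaced by a nearby symmetric matrix $\hat M$ in the definitions of $\psi$ and $v_0$. This changes $DT_\psi$ by $O(\xi)$, which is within the $O(\beta)$ of Lemma 2.5. The eigenvalue bounds in Lemma 2.9 have constant slack. Claim 3.2 holds with $\hat M\Delta$ in place of $M\Delta$, because $\hat MM_u^{-1}\hat M$ is symmetric and at least $I/2$.

Third, $\Delta$ is computed up to $O(\xi)$. This adds $O(\xi)$ to the ascent inequality in Claim 3.2. It also makes $u_+-u_-$ parallel to $v$ only up to $O(r\xi)$, which the $O(r\epsilon)$ term in Lemma 2.8(ii) absorbs. The discontinuous function $\chi_v$ is always formed from the vector $v$ actually computed, and Lemma 2.2 holds for all such $v$ simultaneously.
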